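# A Square-Root Law for Noise-Injected Deep InfoMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-injected Deep InfoMax aims to learn Gaussian representations by normalizing the output of an encoder, adding noise, and maximizing mutual information between two views. Its optimality guarantee requires an encoder that is invariant to the augmentations. We study what the objective selects when no such encoder exists and the embedding is too small to hold the data. The data are an arbitrary injective transformation of $n$ Gaussian factors, the embedding has dimension $d\le n$, and the noise has variance $\sigma^2$. We prove a phase transition at $\sigma^4\asymp d$, that is, at a capacity of order $\sqrt d$ nats. For $\sigma^4\ge Cd$, optimal encoders are within total squared error $e^{-c\sigma^4}$ of an orthogonal projection of the factors, uniformly in $n$. The order of this exponent is sharp. For $1\le\sigma^4\le cd$ and $n\ge 2d$, their squared distance from every linear map is of order $d$. The results cover all measurable encoders and are stable under approximate optimization. The main step turns near-optimality of the objective into a dimension-free linearity test.

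## 1 Introduction

A useful representation should expose the factors that generated the data, preferably to a linear probe. For sampling and statistical analysis, it should also have a known distribution. Self-supervised representation learning (SSRL) pursues both goals without labels, often through the infomax principle (Linsker, 1988) and its neural form, Deep InfoMax (DIM; Hjelm et al., 2019). Mutual information alone secures neither goal, because it is unchanged by invertible transformations of the embedding (Tschannen et al., 2020).

Butakov et al. (2025) break this symmetry by normalizing the embedding and adding Gaussian noise. They prove that the objective reaches the capacity of the resulting channel exactly when the embedding is Gaussian and weakly invariant to the augmentations. This gives distribution matching (DM) without an auxiliary network. However, when the augmentations perturb every factor, the objective stays below a fixed fraction of capacity, and their theorem does not describe the optimal encoders. It also leaves open whether the factors can be read off the embedding.

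Existing analyses of the latter question fall into two groups. Identifiability theory recovers the factors linearly from contrastive, alignment or predictive objectives (Zimmermann et al., 2021; Klindt et al., 2026; Nicollier et al., 2026; Mikulasch & Zenke, 2026). These results concern embeddings with room for all the shared factors. Information theory gives linear solutions to the Gaussian information bottleneck (Chechik et al., 2005), where the dimension is unrestricted. When the dimension is the bottleneck, a nonlinear encoder can pack several factors into one coordinate. This is the bandwidth compression problem of Shannon (1949), for which the available tools are mainly necessary conditions and numerical designs (Akyol et al., 2014).

We locate the noise level at which this packing starts to pay, in the Gaussian latent model of Klindt et al. (2026). Our contributions are as follows.

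1. For $\sigma^4\ge Cd$, we prove that noise injection and variance normalization alone force linear recovery and Gaussian DM, up to an error $e^{-c\sigma^4}$. No invariance or smoothness is assumed, and the number of factors is arbitrary.
2. We prove that the threshold has the right order. Below it, a max-pooling encoder beats every linear encoder, and all near-optimal encoders are far from linear.
3. We prove that the exponent has the right order. In particular, when $n>d$, a linear encoder is never exactly optimal, at any noise level.

Section 2 introduces the tools and the model. Section 3 states the results, Section 4 relates them to other methods, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Background

### 2.1 Preliminaries

We write $h$, $H$, $I$ and $D$ for differential entropy, discrete entropy, mutual information and Kullback–Leibler divergence, all in nats. The standard Gaussian density is $\varphi$, and $\mathbb E[V;F]$ means $\mathbb E[V\mathbf 1_F]$.

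We use the following standard facts (Polyanskiy & Wu, 2024): data processing, the Gaussian maximum entropy property, lower semicontinuity of $I$ under convergence in law, and the bounds
$$\int(\sqrt p-\sqrt q)^2\le D(p\|q),\qquad \mathbb E_p\psi\le D(p\|q)+\log\mathbb E_qe^\psi .$$
The last bound implies $D(p\|\mathcal N(m,\Sigma))\ge\frac12\|\mathbb E_pX-m\|^2$ when $\Sigma\preceq \mathrm I$. We also need two classical theorems.

**Theorem 2.1** (Costa, 1985). *Let $V\in\mathbb R^n$ have finite variance and entropy, and let $W$ be an independent nondegenerate Gaussian vector. Then $\exp(\frac2n h(V+\sqrt\tau W))$ is concave in $\tau\ge0$.*

Taking the perspective of this function and then its logarithm shows that $h(\sqrt tV+\sqrt{1-t}\,W)$ is concave in $t\in(0,1]$.

**Theorem 2.2** (Nelson, 1973; Gross, 1975). *Let $\mu$ be a Gaussian measure and $\mathsf P$ its Ornstein–Uhlenbeck operator with correlation $\sqrt t$. For $g\ge0$,*
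$$\|\mathsf Pg\|_2\le\|g\|_{1+t},\qquad \operatorname{Ent}_\mu(\mathsf Pg)\le t\operatorname{Ent}_\mu(g),$$
*where $\operatorname{Ent}_\mu(g)=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$.*

In particular, two standard Gaussian vectors with correlation $1/2$ or $0$ both lie in a given set of measure $p$ with probability at most $p^{4/3}$.

### 2.2 Noise-injected Deep InfoMax

Fix $\rho\in(0,1)$. The latent factors of the two views are
$$X\sim\mathcal N(0,\mathrm I_n),\qquad X'=\rho X+\sqrt{1-\rho^2}\,N,$$
where $N$ is an independent standard Gaussian vector. The observed data may be any measurable injective transformation of the factors. We absorb this transformation into the encoder $f\colon\mathbb R^n\to\mathbb R^d$, where $n\ge d$.

All encoders are measurable and *normalized*: $\mathbb Ef(X)=0$ and $\mathbb E\|f(X)\|^2=d$. Batch normalization implies this condition. Conversely, a rotation of the output makes all coordinate variances equal to one and changes none of the quantities studied below.

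Let $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ be independent of $(X,X')$. The objective of Butakov et al. (2025) and its version with an uncompressed second view are
$$\mathcal J(f)=I(f(X');f(X)+Z)\ \le\ \mathcal I(f)=I(X';f(X)+Z).$$

**Lemma 2.3.** *The objectives $\mathcal J$ and $\mathcal I$ have the same supremum $\mathcal I^*$.*

Put $\operatorname{gap}(f)=\mathcal I^*-\mathcal J(f)$. Our bounds are stated in terms of this gap, so the supremum need not be attained. They also hold with the smaller gap $\mathcal I^*-\mathcal I(f)$.

Throughout, we use the notation
$$r=\rho^2,\qquad u=1-r,\qquad s=\sigma^{-2},\qquad \iota(a)=\frac12\log\frac{1+a}{1+ua}.$$
An orthogonal projection $f(x)=Ux$, with $UU^\top=\mathrm I_d$, gives both objectives the value $\mathcal I_{\rm lin}=d\,\iota(s)$. We measure recovery by
$$e_{\rm lin}(f)=\min_{A\in\mathbb R^{d\times n}}\mathbb E\|f(X)-AX\|^2\ \le\ e_{\rm orth}(f)=\min_{UU^\top=\mathrm I_d}\mathbb E\|f(X)-UX\|^2 .$$
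These errors are summed over all coordinates, and $e_{\rm lin}(f)\le d$ always holds. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line.

## 3 Deep InfoMax without invariance

**Theorem 3.1** (Square-root law). *Let $n\ge d\ge1$ and $\sigma\ge1$. Every encoder $f$ satisfies the following.*

1. *If $\sigma^4\ge Cd$, then $\ e_{\rm orth}(f)\le e^{-c\sigma^4}+C\sigma^4\operatorname{gap}(f)$.*
2. *If $\sigma^4\le cd$ and $n\ge2d$, then $\ e_{\rm lin}(f)\ge cd-\sigma^4\operatorname{gap}(f)$.*
3. *If $n>d$, then $\ e_{\rm lin}(f)\ge e^{-C\sigma^4}-\sigma^4\operatorname{gap}(f)$.*

For large $d$ and $n\ge2d$, changing $\sigma$ by a constant factor therefore moves the error at the optimum from $e^{-\Theta(d)}$ to $\Theta(d)$. At the transition, the capacity $\frac d2\log(1+\sigma^{-2})$ is of order $\sqrt d$.

**Corollary 3.2** (Gaussian distribution matching). *If $\sigma^4\ge Cd$, then*
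$$W_2^2\big(f(X),\mathcal N(0,\mathrm I)\big)\le e^{-c\sigma^4}+C\sigma^4\operatorname{gap}(f),$$
$$D\big(f(X)+Z\,\big\|\,\mathcal N(0,(1+\sigma^2)\mathrm I)\big)\le e^{-c\sigma^4}+C\operatorname{gap}(f),$$
*where $W_2$ is the quadratic Wasserstein distance. Moreover, $\mathcal I^*\le\mathcal I_{\rm lin}+e^{-c\sigma^4}$.*

Butakov et al. (2025, Appendix B) bound the same divergence by capacity minus $\mathcal J(f)$. By Theorem 2.2, that difference is at least $u$ times the capacity in our model. Near the threshold it grows like $\sqrt d$, even at the optimum.

We start by comparing an encoder with a linear one. Rescale by setting
$$T=f(X)/\sigma,\qquad G=Z/\sigma,\qquad Y=T+G,$$
so that $\mathbb E\|T\|^2=ds$. Let $P$ be the law of $(X,X',Y)$. Given a matrix $A$, let $Q$ be the corresponding law with $T$ replaced by $AX$. Then
$$Q_{X|Y=y}=\mathcal N(m_y,\Sigma),\qquad \Sigma=(\mathrm I+A^\top A)^{-1},\qquad m_y=\Sigma A^\top y .$$
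For an independent $W\sim\mathcal N(0,\Sigma)$, define
$$X_t=m_Y+\sqrt t\,(X-m_Y)+\sqrt{1-t}\,W,$$
$$D_t=\mathbb E\,D(P_{X_t|Y}\|Q_{X|Y}),\qquad \Delta(t)=tD_1-D_t,\qquad D_Y=D(P_Y\|Q_Y).$$
Let $\operatorname{PMI}_Q$ be the pointwise mutual information of $(X',Y)$ under $Q$. Unmarked expectations are under $P$.

**Lemma 3.3.** *The function $\Delta$ is nonnegative and concave on $(0,1]$. Furthermore, $D_1=\frac12\mathbb E\|T-AX\|^2-D_Y$, and*
$$\mathcal I(f)\le\mathbb E\operatorname{PMI}_Q(X',Y)+\frac r2\,\mathbb E\|T-AX\|^2-rD_Y-\Delta(r).\tag{1}$$

Put $M_0=s\,e_{\rm lin}(f)$ and $\gamma=(\mathcal I_{\rm lin}-\mathcal I(f))_+$, so that $\gamma\le\operatorname{gap}(f)$.

**Lemma 3.4.** *For every $\sigma>0$,*
$$\mathcal I(f)\le\mathcal I_{\rm lin}+\min(s,1)\,M_0.\tag{2}$$
*If $s\le1$, there is a matrix $U$ with $UU^\top=\mathrm I_d$ such that, for $A=\sqrt s\,U$, $R=T-AX$ and $\varepsilon=\gamma+s\,\mathbb E\|R\|^2$,*
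$$\varepsilon\le C(\gamma+sM_0),\qquad D_Y+\sup_t\Delta(t)\le C\varepsilon.\tag{3}$$

### 3.1 Above the threshold

In this subsection, $A$, $R$ and $\varepsilon$ are as in (3). We assume that $\delta=ds^2$ is below a small constant and that $\gamma\le\delta$. Then $\varepsilon\le5\delta$ and $s\le\sqrt\delta$.

The signal energy $ds$ may be of order $\sqrt d$, so we cannot simply expand around pure noise. Instead we test $T$ for linearity, in the spirit of Blum et al. (1993). For independent standard Gaussian vectors $\xi_1,\xi_2,\omega_1,\omega_2\in\mathbb R^n$, put
$$X_{ij}=\frac{\xi_i+\omega_j}{\sqrt2},\qquad \square F=F(X_{11})+F(X_{22})-F(X_{12})-F(X_{21}).$$
Affine maps satisfy $\square F=0$.

**Definition 3.5.** A map $F$ *passes the four-point test with error $\kappa$* if there are an event $\mathcal G$ and a set $\mathcal A\subset\mathbb R^n$ such that
$$\mathbb P(X\in\mathcal A)+\mathbb E[\min(\|\square F\|^2,1);\mathcal G]\le\kappa,$$
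and $\mathbb P(\mathcal G^c\mid X_{ij})\le1/16$ on $\{X_{ij}\notin\mathcal A\}$ for all $i,j$.

**Lemma 3.6.** *The map $T$ passes the four-point test with error $C\varepsilon+e^{-c/s^2}$.*

The proof uses the rotation behind the Kac–Bernstein characterization of the Gaussian law; see Geng & Nair (2014) for its use in information theory. It splits $X$ into two halves that are almost independent given $Y$. We then exchange halves between two samples from the posterior.

**Lemma 3.7.** *There is an absolute constant $\kappa_0>0$ with the following property. If a square-integrable $F\colon\mathbb R^n\to\mathbb R^d$ passes the four-point test with error $\kappa\le\kappa_0$, then some affine map $\ell$ satisfies*
$$\mathbb E\min(\|F(X)-\ell(X)\|^2,1)\le32\kappa .$$

This does not control rare inputs on which the residual is very large. Distant components of small mass are a known obstacle to the stability of Gaussian entropy inequalities (Eldan et al., 2020). The next lemma shows that such inputs are penalized in one of two ways. Those that can be detected from $Y$ contribute to $D_Y$, and the others contribute to $\Delta$.

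**Lemma 3.8.** *For each $\beta\in(0,1)$ there are $\delta_\beta,c_\beta>0$, depending only on $\beta$ and $\rho$, such that $\delta\le\delta_\beta$ implies*
$$\mathbb E\big[s\|R\|^2;\ s\|R\|^2>\beta\big]\le\beta\varepsilon+e^{-c_\beta/s^2}.$$

Together, the three lemmas give the following theorem, in which the assumption $\gamma\le\delta$ is dropped.

**Theorem 3.9.** *If $\sigma^4\ge Cd$, every encoder satisfies*
$$\varepsilon\le C\gamma+e^{-c\sigma^4},\qquad e_{\rm orth}(f)\le C\sigma^4\gamma+e^{-c\sigma^4}.$$

### 3.2 Nonlinear encoders

By (2), one encoder that beats $\mathcal I_{\rm lin}$ forces all near-optimal encoders to be nonlinear. We give two constructions. Put $\bar s=\min(s,1)$.

**Lemma 3.10** (Max-pooling). *If $n\ge2d$ and $d\bar s^2\ge C$, there is an encoder with $f(X)\sim\mathcal N(0,\mathrm I_d)$ and $\mathcal I(f)\ge\mathcal I_{\rm lin}+c\,d\bar s^2$.*

This encoder transmits the longer of two blocks of $k$ factors. The longer block is relatively less affected by the augmentation, which gains order $\bar s\sqrt k$ nats. The unknown choice of block costs at most $\log2$. This balance is the source of the square root. Combining a discrete choice with linear transmission is familiar from hybrid digital–analog coding (Mittal & Phamdo, 2002).

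**Lemma 3.11** (Rare signals). *If $n>d$, then $\mathcal I^*\ge\mathcal I_{\rm lin}+e^{-C/\bar s^2}$ for every $\sigma>0$.*

Here the encoder adds a large pulse when an unused factor is exceptionally large. This adapts flash signaling (Verdú, 2002).

**Remark 3.12.** Let $\sigma\le1$ and $n\ge2d$. Applying Lemma 3.11 to $d$ disjoint pairs of factors gives $\mathcal I^*\ge\mathcal I_{\rm lin}+cd$. By (2), $e_{\rm lin}(f)\ge\sigma^2(cd-\operatorname{gap}(f))$. Thus, at small noise, the nonlinear part of an optimal encoder is at least comparable to the injected noise.

### 3.3 Nuisance variables

Suppose the data also contain a random vector $S$ of arbitrary distribution, independent of the factors and redrawn independently in the second view.

**Corollary 3.13.** *Theorem 3.9 holds for encoders $f(X,S)$, with the projection acting on $X$ alone. In particular, it holds for randomized encoders.*

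## 4 Connection to other methods for SSRL

**Autoencoders.** The argument also applies to reconstruction from a noisy code, which is Shannon's bandwidth compression problem. Let
$$\mathcal V(f)=n-\min_{\hat X}\mathbb E\|X-\hat X(f(X)+Z)\|^2$$
be the explained variance. Orthogonal projections give $\mathcal V_{\rm lin}=d/(1+\sigma^2)$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for $\sigma^4\ge Cd$ and every $n\ge d$, every encoder satisfies*
$$\mathcal V(f)\le\mathcal V_{\rm lin}+e^{-c\sigma^4},\qquad e_{\rm orth}(f)\le e^{-c\sigma^4}+C\sigma^4(\mathcal V_{\rm lin}-\mathcal V(f))_+ .$$

**InfoNCE.** Theorem 3.9 involves the explicit number $\mathcal I_{\rm lin}$ and not the unknown optimum. Any population lower bound on $\mathcal J(f)$, such as the InfoNCE or Donsker–Varadhan bound, therefore gives a certificate of linear recovery in this model.

**Covariance-based methods.** VICReg (Bardes et al., 2022) penalizes correlations, and LeJEPA (Balestriero & LeCun, 2025) penalizes departures from normality. Above the threshold, Corollary 3.2 supplies both properties without a penalty. Below it, even imposing exact normality does not make the maximizers of $\mathcal I$ linear, since the encoder of Lemma 3.10 already has a standard Gaussian output.

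## 5 Discussion

In the Gaussian latent model, noise injection does more than match the distribution of the embedding. While the capacity is below a small multiple of $\sqrt d$ nats, it selects an orthogonal projection of the factors, up to an exponentially small error. At larger capacity, with $n\ge2d$, the objective rewards nonlinear packing. The same scale appears in covert communication (Bash et al., 2013), where it marks the point at which a Gaussian signal becomes distinguishable from noise.

The result has several limits. The shared factors have a common correlation $\rho$. The constants are not optimized, so the theorem gives a scaling law and not a numerical choice of $\sigma$. Below the threshold we prove that linear recovery fails, and we make no claim that approximate normality fails. Finally, all statements concern the population objective.

**Future work.** It remains to decide whether the ratio $\sigma^4/d$ has a single critical value as $d\to\infty$, and how the threshold behaves as $\rho\to1$. Augmentations with unequal correlations are another natural case.

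## Appendix A. Complete proofs

### Proof of Lemma 2.3

Take increasing finite partitions of $\mathbb R^n$ that generate the Borel sets, and write $[x]_k$ for the cell of $x$ in the $k$-th partition. Given $f$, choose encoders $f_k\to f$ in $L^2$ that are constant on the cells and take distinct values on distinct cells. They are obtained by perturbing and renormalizing $\mathbb E[f(X)\mid[X]_k]$.

For $m\le k$, we have $\mathcal J(f_k)\ge I([X']_m;f_k(X)+Z)$. Let $k\to\infty$, using lower semicontinuity, and then let $m\to\infty$. This gives $\sup\mathcal J\ge\mathcal I(f)$. The reverse inequality is data processing. ∎

### Proof of Lemma 3.3

The chain rule gives
$$D_1+D_Y=D(P_{XY}\|Q_{XY})=\tfrac12\mathbb E\|T-AX\|^2 .$$
In particular, $h(X\mid Y)$ is finite. The cross-entropy $D_t+h(X_t\mid Y)$ is affine in $t$, and $D_0=0$. Hence
$$\Delta(t)=h(\sqrt tX+\sqrt{1-t}\,W\mid Y)-t\,h(X\mid Y)-(1-t)h(W).\tag{4}$$
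Theorem 2.1 gives concavity, and Theorem 2.2 gives nonnegativity.

Since $X'$ has the same law under $P$ and $Q$,
$$\mathcal I(f)=\mathbb E\operatorname{PMI}_Q(X',Y)+\mathbb E\,D(P_{X'|Y}\|Q_{X'|Y}).$$
Given $Y$, the law of $X'$ is obtained from that of $X_r$ by a translation and the addition of independent $\mathcal N(0,u(\mathrm I-\Sigma))$ noise. This holds under both $P$ and $Q$. Under $Q$, the conditional law of $X_r$ is $Q_{X|Y}$. By data processing, the last term is at most $D_r=rD_1-\Delta(r)$, which proves (1). ∎

### Proof of Lemma 3.4

Let $a_1,\dots,a_d$ be the eigenvalues of $AA^\top$, and write $\|z\|_B^2=z^\top Bz$. Then
$$\operatorname{PMI}_Q(x',y)=\sum_i\iota(a_i)-\tfrac12\|y-\rho Ax'\|^2_{(\mathrm I+uAA^\top)^{-1}}+\tfrac12\|y\|^2_{(\mathrm I+AA^\top)^{-1}} .$$

*First choice of $A$.* Take the least squares matrix $A=\mathbb E\,TX^\top$. The residual $T-AX$ has mean square $M_0$ and is uncorrelated with $X$, $X'$ and $G$. Since $(\mathrm I+AA^\top)^{-1}\preceq(\mathrm I+uAA^\top)^{-1}$, we get $\mathbb E\operatorname{PMI}_Q\le\sum_i\iota(a_i)$. Also, $\sum_ia_i=ds-M_0$.

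The derivative $\iota'(a)=r/[2(1+a)(1+ua)]$ is decreasing, so
$$\psi(a)=\iota(s)+\iota'(s)(a-s)-\iota(a)\ge0 .$$
Inequality (1) now gives
$$\mathcal I(f)\le\mathcal I_{\rm lin}+\Big(\frac r2-\iota'(s)\Big)M_0-\sum_i\psi(a_i).\tag{5}$$
As $r/2-\iota'(s)\le\min(s,1)$, this proves (2).

Let $s\le1$. On $[0,2]$ we have $\psi(a)\ge c(a-s)^2$. By convexity, $\psi(a)\ge ca$ for $a\ge2$. In both ranges, $\psi(a)\ge cs(\sqrt a-\sqrt s)^2$. Write $A=(AA^\top)^{1/2}U$ with $UU^\top=\mathrm I_d$, and put $M=\mathbb E\|T-\sqrt s\,UX\|^2$. By (5),
$$sM=sM_0+s\sum_i(\sqrt{a_i}-\sqrt s)^2\le C(\gamma+sM_0).$$
This is the first part of (3).

*Second choice of $A$.* Now take $A=\sqrt s\,U$. Then $\mathbb E\langle T,AX\rangle=ds-M/2$. Consequently,
$$\mathbb E\|Y\|^2=d(1+s),\qquad \mathbb E\|Y-\rho AX'\|^2=d(1+us)+rM,$$
and $\mathbb E\operatorname{PMI}_Q=\mathcal I_{\rm lin}-rM/[2(1+us)]$. Substituting in (1),
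$$rD_Y+\Delta(r)\le\gamma+\frac{rus}{2(1+us)}M\le\varepsilon .$$
Since $\Delta$ is nonnegative and concave, $\sup_t\Delta(t)\le\Delta(r)/\min(r,u)$. ∎

We record a consequence for the next proofs. Let $L=dP_Y/dQ_Y$ and $\Phi(z)=z\log z-z+1$, so that $D_Y=\mathbb E_Q\Phi(L)$. Since $\Phi(z)\ge cz|\log z|$ outside $[1/2,2]$, (3) implies
$$\mathbb P(L(Y)>2)+\mathbb E\big(|\log L(Y)|-1\big)_+\le C\varepsilon.\tag{6}$$

### Proof of Lemma 3.6

*Step 1: exchanging halves.* Put $\xi=(X+W)/\sqrt2$ and $\omega=(X-W)/\sqrt2$. By (4), $I(\xi;\omega\mid Y)=2\Delta(1/2)$.

Draw two copies $(\xi_1,\omega_1)$ and $(\xi_2,\omega_2)$ independently given $Y$, and let $\Pi$ be their joint law with $Y$. Let $\Pi_0$ make all four vectors independent given $Y$, with the same conditional marginals. Then $D(\Pi\|\Pi_0)=4\Delta(1/2)$, and $\Pi_0$ is invariant under the exchange $\omega_1\leftrightarrow\omega_2$. If $\tilde\Pi$ is the image of $\Pi$ under this exchange, the triangle inequality gives
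$$\int\Big(\sqrt{d\Pi}-\sqrt{d\tilde\Pi}\Big)^2\le16\Delta(1/2)\le C\varepsilon.\tag{7}$$

From now on, expectations over the four vectors refer to the independent standard Gaussian law. Write $T_{ij}=T(X_{ij})$ and $\alpha=(1+s)/(1+2s)$, and put
$$\Lambda_i=(1+s)^{d/2}\exp\big(-\tfrac s2\|UW_i\|^2\big),\qquad W_i=(\xi_i-\omega_i)/\sqrt2 .$$
Thus $\Lambda_i$ is the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,\mathrm I)$, evaluated at $W_i$. Relative to the standard Gaussian law times Lebesgue measure, $\Pi$ has density
$$\Lambda_1\Lambda_2\,\frac{\varphi(y-T_{11})\varphi(y-T_{22})}{p_Y(y)}=\frac{w\,\nu(y)}{L(y)} .$$
Completing the square shows that $\nu$ is the density of $\mathcal N(\alpha(T_{11}+T_{22}),\alpha\mathrm I)$ and
$$w=\Lambda_1\Lambda_2\,(\alpha(1+s))^{d/2}\exp\Big(\alpha\langle T_{11},T_{22}\rangle-\frac{1-\alpha}2\big(\|T_{11}\|^2+\|T_{22}\|^2\big)\Big).$$
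The density of $\tilde\Pi$ is $\tilde w\tilde\nu/L$, where the tildes denote the exchange of $\omega_1$ and $\omega_2$.

*Step 2: the set $\mathcal B=\{L>2\}$.* We claim that $\mathbb E\,\nu(\mathcal B)=\mathbb E\,\tilde\nu(\mathcal B)\le C\varepsilon$.

We have $P_Y\le2Q_Y+P_Y|_{\mathcal B}$. Hence, for $v\ge\alpha^2$, the law of $\alpha T+\sqrt v\,G$ is at most $2\,\mathcal N(0,(v+\alpha^2s)\mathrm I)$ plus a measure of mass $P_Y(\mathcal B)$. Now $\mathbb E\,\nu$ is the law of $\alpha T_{11}+\alpha T_{22}+\sqrt\alpha\,G$, a sum of independent terms. Applying the bound twice, $\mathbb E\,\nu$ is at most $4\,\mathcal N(0,v_2\mathrm I)$ plus a measure of mass $3P_Y(\mathcal B)$, where
$$v_2=\alpha+2\alpha^2s=(1+s)\Big(1-\frac{2s^2}{(1+2s)^2}\Big).$$
For small $\delta$, we have $\mathcal N(0,v_2\mathrm I)\le(1-2s^2)^{-d/2}Q_Y\le2Q_Y$. Since $Q_Y(\mathcal B)\le P_Y(\mathcal B)$, the claim follows from (6).

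*Step 3: the test.* For $0\le\theta\le1$,
$$\int_{\mathcal B^c}\big(\sqrt\nu-\theta\sqrt{\tilde\nu}\big)^2\ge1-\Big(\int\sqrt{\nu\tilde\nu}\Big)^2-\nu(\mathcal B)-\tilde\nu(\mathcal B).$$
The squared integral on the right equals $e^{-\alpha\|\square T\|^2/4}$. Let $\mathcal G=\{\max(w,\tilde w)\ge e^{-128}\}$. Factoring out the larger weight gives
$$\big(1-e^{-\alpha\|\square T\|^2/4}\big)\mathbf 1_{\mathcal G}\le e^{128}\int_{\mathcal B^c}\big(\sqrt{w\nu}-\sqrt{\tilde w\tilde\nu}\big)^2+\nu(\mathcal B)+\tilde\nu(\mathcal B).$$
On $\mathcal B^c$ we have $1/L\ge1/2$. Taking expectations and using (7) and Step 2, we obtain $\mathbb E[\min(\|\square T\|^2,1);\mathcal G]\le C\varepsilon$.

*Step 4: the exceptional set.* Let $\Gamma=\operatorname{Cov}T$ have eigenvalues $\lambda_i$, and set
$$\mathcal A=\{s\|T\|^2>4\}\cup\{T^\top(\Gamma-2s\mathrm I)_+T>1\}.$$
The first set has probability at most
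$$\mathbb P(s\|R\|^2>1)+\mathbb P(s^2\|UX\|^2>1)\le\varepsilon+2^{d/2}e^{-1/(4s^2)}\le\varepsilon+e^{-c/s^2}.$$
For the second set, the maximum entropy property gives $D_Y\ge\frac12\sum_i(z_i-\log(1+z_i))$, where $z_i=(\lambda_i-s)/(1+s)$. As $D_Y\le1$, the $z_i$ are bounded, and so $\sum_i(\lambda_i-s)^2\le C\varepsilon$. Therefore
$$\mathbb E\,T^\top(\Gamma-2s\mathrm I)_+T=\sum_i\lambda_i(\lambda_i-2s)_+\le\sum_i(\lambda_i-s)^2\le C\varepsilon,$$
and Markov's inequality bounds the probability of the second set.

Finally, condition on $X_{11}\notin\mathcal A$, so that $T_{11}^\top\Gamma T_{11}\le9$. The vectors $W_1,W_2,X_{22}$ remain standard Gaussian, and $\mathbb E|\log\Lambda_i|\le\delta/4+\sqrt{\delta/2}\le1$. Since $\alpha(1+s)\ge1$ and $0\le1-\alpha\le s$,
$$\mathbb E[(-\log w)_+\mid X_{11}]\le2+3+\tfrac12(4+\delta)\le8 .$$
Markov's inequality gives $\mathbb P(\mathcal G^c\mid X_{11})\le1/16$. The other three points are symmetric, with $\tilde w$ used for $X_{12}$ and $X_{21}$. ∎

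### Proof of Lemma 3.7

Let $\pi(z)=z/\max(1,\|z\|)$ be the projection onto the unit ball. It is the gradient of the loss of Huber (1964), which equals $\|z\|^2/2$ in the ball and $\|z\|-1/2$ outside.

For $\lambda\in[0,1]$, choose an affine map $\ell_\lambda$ minimizing the expected Huber loss of $g_\lambda=\lambda F-\ell_\lambda$. A minimizer exists by coercivity in finite dimension. By the first-order condition, $k_\lambda=\pi(g_\lambda)$ is orthogonal in $L^2$ to all affine maps. Put
$$\eta(\lambda)=\|k_\lambda\|_2^2=\mathbb E\min(\|g_\lambda\|^2,1).$$
Projections are firmly nonexpansive, so
$$\|k_\lambda-k_{\lambda'}\|_2^2\le\langle k_\lambda-k_{\lambda'},g_\lambda-g_{\lambda'}\rangle=(\lambda-\lambda')\langle k_\lambda-k_{\lambda'},F\rangle .$$
Hence $\eta$ is continuous. Also, $\eta(0)=0$.

Fix $\lambda$ and drop it from the notation. The Hermite components $k^{(m)}$ of $k$ vanish for $m\le1$. Points $X_{ij}$ that share an index have correlation $1/2$, and the other pairs are independent. Thus
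$$\mathbb E\|\square k\|^2=4\sum_{m\ge2}(1-2^{1-m})\|k^{(m)}\|_2^2\ge2\eta .$$
We bound this expectation from above on three events.

- On $\mathcal G^c$, use $\|\square k\|^2\le4\sum_{ij}\|k(X_{ij})\|^2$ and condition on each point. The contribution is at most $\eta+16\,\mathbb P(X\in\mathcal A)$.
- The set $\{\|g\|>1/3\}$ has measure at most $9\eta$. By Theorem 2.2, it contains two or more of the four points with probability at most $6(9\eta)^{4/3}$. On this event, $\|\square k\|^2\le16$.
- On the rest of $\mathcal G$, at least three points have $\|g\|\le1/3$, say all except possibly $X_{11}$. Then $z=g(X_{12})+g(X_{21})-g(X_{22})$ lies in the unit ball, and $\square k=\pi(g(X_{11}))-\pi(z)$. So $\|\square k\|\le\min(\|\square g\|,2)\le2\min(\|\square F\|,1)$.

Adding these bounds gives $\eta\le16\kappa+C_0\eta^{4/3}$ with an absolute constant $C_0$. Put $\eta_0=(2C_0)^{-3}$ and $\kappa_0=\eta_0/64$. Whenever $\eta(\lambda)\le\eta_0$, it follows that $\eta(\lambda)\le32\kappa\le\eta_0/2$. By continuity from $\lambda=0$, we conclude that $\eta(1)\le32\kappa$. ∎

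### Proof of Lemma 3.8

Let $\lambda=Ks$, where $K$ will depend only on $\beta$ and $\rho$. We choose $\delta_\beta$ after $K$, so we may assume $\lambda\le1/2$ and $\lambda^2d\le1/16$. The constants $C$ below do not depend on $\beta$ or $K$.

*Step 1: extreme inputs.* Suppose $s\|R\|^2>\beta$ and $\|AX\|>\|R\|/10$. Then $\|R\|^2\le100s\|UX\|^2$ and $\|UX\|^2>\beta/(100s^2)$. Since $\mathbb Ee^{\|UX\|^2/4}=2^{d/2}$, these inputs contribute at most $e^{-c_\beta/s^2}$.

On the remaining inputs, $0.9\|R\|\le\|T\|\le1.1\|R\|$. If in addition $\|R\|>1/\lambda$, Jensen's inequality gives
$$\mathbb E\big[(\|Y\|^2-\lambda^{-2}/2)_+\mid X\big]\ge0.3\|R\|^2 .$$
The variational bound on $D_Y$ gives
$$\tfrac18\,\mathbb E(\|Y\|^2-\lambda^{-2}/2)_+\le D_Y+2^{d/2}e^{-1/(16\lambda^2)} .$$
So these inputs contribute at most $Cs\varepsilon+e^{-c_\beta/s^2}$.

It remains to treat the set
$$B=\{\beta/s<\|R\|^2\le\lambda^{-2},\ \|AX\|\le\|R\|/10\}.$$
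By Markov's inequality, $\mathbb P(B)\le\varepsilon/\beta$.

*Step 2: a dilation.* Put $Y^+=(1+\lambda)Y$ and
$$\zeta=(1+\lambda)^d\,\frac{\varphi(Y^+-T)}{\varphi(Y-T)},\qquad \Xi=\lambda\langle T,Y\rangle-\frac s{1+s}\Big(\lambda+\frac{\lambda^2}2\Big)\|Y\|^2 .$$
A change of variables and Bayes' formula give, respectively,
$$\mathbb E\,\zeta\,\psi(Y^+)=\mathbb E\,\psi(Y)\quad\text{for }\psi\ge0,\qquad \mathbb E[e^\Xi\mid Y]=\frac{L(Y^+)}{L(Y)}.\tag{8}$$
Define the event
$$F=\big\{X\in B,\ \ \zeta\ge e^{-28},\ \ |\langle R,G\rangle|\le\|R\|^2/4,\ \ \Xi\ge\lambda\|R\|^2/2\big\}.$$
We claim that $\mathbb P(F\mid X)\ge1/2$ on $B$. Indeed,
$$\log\zeta=d\log(1+\lambda)-\Big(\lambda+\frac{\lambda^2}2\Big)\|G\|^2-\lambda(1+\lambda)\langle T,G\rangle-\frac{\lambda^2}2\|T\|^2 .$$
Since $\lambda^2d\le1$ and $\lambda\|T\|\le1.1$, we have $\mathbb E[\,|\log\zeta|\mid X]\le7$. The condition on $\zeta$ therefore fails with probability at most $1/4$.

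On $B$ we also have
$$\|R\|^2\ge\beta/\sqrt\delta,\qquad \|T\|^2\ge0.8\|R\|^2,\qquad s\,\mathbb E[\|Y\|^2\mid X]\le(2s+\delta/\beta)\|R\|^2 .$$
Moreover, $\langle R,G\rangle$ and $\langle T,G\rangle$ have conditional standard deviation at most $1.1\|R\|$. So the last two conditions in $F$ fail with probability tending to zero as $\delta\to0$, uniformly on $B$. This proves the claim.

Put $v(y)=\mathbb P(F\mid Y=y)$, and split $F$ into
$$F_2=F\cap\Big\{\log\frac1{v(Y)}>\frac\lambda4\|R\|^2,\ \ |\log L(Y)|\le\frac{\|R\|^2}8\Big\},\qquad F_1=F\setminus F_2 .$$

*Step 3: the part $F_1$.* On $F$, let
$$V=\frac\lambda2\|R\|^2+\log v(Y)+\log L(Y)-\log L(Y^+).$$
By (8), $\mathbb E[e^V\mathbf 1_F\mid Y]\le v(Y)$, and hence $\mathbb E[V_+;F]\le\mathbb P(F)$. Whichever condition defining $F_2$ fails, on $F_1$ we have
$$\frac\lambda4\|R\|^2\le V_++|\log L(Y)|+|\log L(Y^+)| .$$
By (6), $\mathbb E[|\log L(Y)|;F]\le\mathbb P(F)+C\varepsilon$. The same bound holds with $Y^+$, by (8) and the inequality $\mathbf 1_F\le e^{28}\zeta$. Since $\mathbb P(F)\le\varepsilon/\beta$,
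$$\mathbb E[s\|R\|^2;F_1]\le\frac{C\varepsilon}{\beta K}.\tag{9}$$

*Step 4: the part $F_2$.* The density $g=dP_{X|Y}/dQ_{X|Y}$ satisfies
$$\log g=\tfrac12\|R\|^2+\langle R,G\rangle-\log L(Y).$$
Put $t=\lambda/16$. On $F_2$ we then have $\|R\|^2/8\le\log g\le\|R\|^2$ and $g^t\le v(Y)^{-1/4}$.

Fix $Y=y$ and write $v=v(y)$. All integrals are against $Q_{X|Y=y}$, and $\mathsf P$ is its Ornstein–Uhlenbeck operator with correlation $\sqrt t$. Thus $X_t$ has conditional density $\mathsf Pg$. Write $g=g_0+g_2$ with $g_2=g\mathbf 1_{F_2}$, and put $m=\int g_2\le v$. By hypercontractivity,
$$\int(\mathsf Pg_2)^2\le\Big(\int g_2^{1+t}\Big)^{2/(1+t)}\le v^{3/(2+2t)}\le v .$$
By entropy contraction,
$$\int\Phi(\mathsf Pg_0)=\operatorname{Ent}(\mathsf Pg_0)+\Phi(1-m)\le t\int g_0\log g_0+2v .$$
Here we used $\Phi(1-m)\le m$ and $-(1-m)\log(1-m)\le m$.

For $a,b\ge0$ and $0<\theta\le1$, convexity of $\Phi$ and the bound $(\log_+a)^2\le2\Phi(a)$ give
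$$\Phi(a+b)\le\Phi(a)+b\log(a+b)\le\Phi(a)+b\log_+a+b^2\le(1+\theta)\Phi(a)+\Big(1+\frac1{2\theta}\Big)b^2 .$$
Apply this with $a=\mathsf Pg_0$ and $b=\mathsf Pg_2$, integrate, and average over $y$. With $J=\mathbb E[\log g;F_2]\ge0$, we obtain
$$D_t\le(1+\theta)\,t\,(D_1-J)+6\,\mathbb P(F)/\theta .$$
Hence $tJ\le\Delta(t)+\theta tD_1+6\,\mathbb P(F)/\theta$. Using (3) and $sD_1\le\varepsilon/2$,
$$\mathbb E[s\|R\|^2;F_2]\le8sJ\le4\theta\varepsilon+\frac{C\varepsilon}{\theta\beta K}.\tag{10}$$

By Step 2, the contribution of $B$ is at most twice the sum of (9) and (10). Take $\theta=\beta/32$, and choose $K$ large enough that this contribution is at most $\beta\varepsilon/2$. Then take $\delta_\beta$ small enough for Steps 1 and 2, and so that $Cs\le\beta/2$ in Step 1. ∎

### Proof of Theorem 3.9

If $\gamma>\delta$, then $\varepsilon\le\gamma+4\delta\le5\gamma$. So assume $\gamma\le\delta$. By Lemmas 3.6 and 3.7, there is an affine map $\ell$ such that $g=T-\ell$ satisfies
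$$\eta=\mathbb E\min(\|g\|^2,1)\le C\big(\varepsilon+e^{-c/s^2}\big).$$
In particular, $\eta\le C\delta$. Let $S=\{\|g\|>1\}$, so that $\mathbb P(S)\le\eta$.

The difference $R-g$ is an affine function of a Gaussian vector, so $\|R-g\|_4^2\le3\|R-g\|_2^2$. By Cauchy–Schwarz,
$$\|g\|_2^2\le\eta+2\,\mathbb E[\|R\|^2;S]+12\sqrt\eta\,\big(\|R\|_2^2+\|g\|_2^2\big).$$
Lemma 3.8 gives
$$\mathbb E[s\|R\|^2;S]\le\beta\eta+\beta\varepsilon+e^{-c_\beta/s^2}.$$
For small $\delta$, the term $12\sqrt\eta\,\|g\|_2^2$ can be absorbed on the left. Since $T$ is centered, $M_0\le\|g\|_2^2$. The first part of (3) now yields
$$\varepsilon\le C\gamma+C(\beta+\sqrt\delta)\,\varepsilon+Ce^{-\min(c,c_\beta)/s^2},$$
with $C$ independent of $\beta$.

Fix $\beta=1/(4C)$, and then take $\delta$ small enough. This gives $\varepsilon\le C\gamma+e^{-c/s^2}$. Finally, $e_{\rm orth}(f)\le\|R\|_2^2/s\le\sigma^4\varepsilon$. The factor $\sigma^4$ in front of the exponential is absorbed by decreasing $c$. ∎

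### Proof of Lemma 3.10

Let $V_1,V_2\in\mathbb R^k$ be two disjoint blocks of $X$, and let $\tau$ be the index of the longer one. The direction of $V_\tau$ is uniform and independent of its length. Keep this direction, and apply the increasing transformation that gives the length the $\chi_k$ law. The output $F$ has law $\mathcal N(0,\mathrm I_k)$.

Write $\mathbb E\|V_\tau\|^2=kv$. The difference $\|V_1\|^2-\|V_2\|^2$ has the law of $2\langle V_1,V_2\rangle$. Hence $kv=k+\sqrt{2/\pi}\,\mathbb E\|V_1\|$, and
$$1+\frac1{2\sqrt k}\le v\le2 .$$
The lengths $\|F\|$ and $\|V_\tau\|$ are positively correlated. Each has variance at most one, by the Gaussian Poincaré inequality. Therefore
$$\mathbb E\langle F,V_\tau\rangle\ge\sqrt{(k-1)(kv-1)}\ge(k-1)\sqrt v .$$

Let $V'_1,V'_2$ be the corresponding blocks of $X'$. Then $\mathbb E\|V'_\tau\|^2=k(rv+u)$ and $\mathbb E\langle F,V'_\tau\rangle=\rho\,\mathbb E\langle F,V_\tau\rangle$. The best multiple of $V'_\tau$ thus predicts $F$ with mean squared error $k(1-r')$, where
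$$r'\ge\frac{rv}{rv+u}\Big(1-\frac2k\Big)\ge r+\frac{ru}{4\sqrt k}-\frac2k\ge r+\frac{ru}{8\sqrt k}$$
for $k\ge C$.

Revealing $\tau$ adds at most $\log2$ to the mutual information. By the maximum entropy property,
$$I(V'_1,V'_2;\sqrt sF+G)\ge\frac k2\log\frac{1+s}{1+s(1-r')}-\log2\ge k\,\iota(s)+\frac{ks(r'-r)}{2(1+us)}-\log2 .$$
The gain over $k\,\iota(s)$ is at least $ru\,\bar s\sqrt k/32-\log2$. It exceeds one when $k=\lceil C/\bar s^2\rceil$.

Use this construction on $\lfloor d/k\rfloor$ disjoint pairs of blocks, and fill the remaining output coordinates with unused factors. This needs at most $2d$ factors. By independence, the mutual informations add. ∎

### Proof of Lemma 3.11

Let $b=K/\bar s$, where $K$ is a large constant depending on $\rho$. Put $B=\mathbf 1\{X_n>b\}$ and $p=\mathbb EB$. The Gaussian tail bounds give $p\le e^{-b^2/2}\le6bp$. With $e_1$ the first basis vector, define
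$$T=\sqrt{s'}\,(X_1,\dots,X_d)+\sqrt{1+s}\;b\,(B-p)\,e_1,\qquad d(s-s')=(1+s)b^2p(1-p).$$
Then $f=\sigma T$ is normalized. For large $K$, we have $(s-s')/s\le2b^3e^{-b^2/2}\le u/4$. Consequently,
$$\frac{(1+s')(1+us')}{1+s}\ge\Big(1-\frac{u\bar s}4\Big)\Big(1+\frac{3u\bar s}4\Big)\ge1+\frac{u\bar s}4 .$$
By concavity of $\iota$,
$$d\,\iota(s')\ge\mathcal I_{\rm lin}-\iota'(s')(1+s)b^2p\ge\mathcal I_{\rm lin}-\frac{rb^2p}2\Big(1-\frac{u\bar s}5\Big).$$

Next,
$$\mathcal I(f)\ge I(X';Y,B)-H(B\mid Y)=d\,\iota(s')+I(X'_n;B)-H(B\mid Y).$$
Given $B=1$, the mean of $X'_n$ is at least $\rho b$. Hence $I(X'_n;B)\ge rb^2p/2$.

Since $s'\le s$, the first coordinate of $Y$ can be degraded to $y=bB+G_1$, with $G_1$ a standard Gaussian variable independent of $B$. Predict $B$ from $y$ with odds $e^{b(y-b)}$. The expected logarithmic loss bounds the conditional entropy:
$$H(B\mid Y)\le p\,\mathbb E\log(1+e^{-bG_1})+\mathbb E\log(1+e^{bG_1-b^2})\le p(\log2+b)+e^{-b^2/2}\le8bp .$$
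Combining the three estimates,
$$\mathcal I(f)-\mathcal I_{\rm lin}\ge bp\Big(\frac{ruK}{10}-8\Big)\ge\frac16e^{-b^2/2}$$
once $K\ge90/(ru)$. ∎

### Proof of Theorem 3.1 and Corollary 3.2

Part 1 follows from Theorem 3.9, since $\gamma\le\operatorname{gap}(f)$. For $\sigma\ge1$, inequality (2) gives
$$e_{\rm lin}(f)\ge\sigma^4\big(\mathcal I^*-\mathcal I_{\rm lin}-\operatorname{gap}(f)\big).$$
Parts 2 and 3 now follow from Lemmas 3.10 and 3.11.

For the corollary, couple $f(X)$ with $UX\sim\mathcal N(0,\mathrm I_d)$ to obtain the Wasserstein bound. The divergence equals $D_Y$, which is at most $C\varepsilon$. Finally, if $\mathcal I(f)\ge\mathcal I_{\rm lin}$, then $\gamma=0$, and (2) gives $\mathcal I(f)-\mathcal I_{\rm lin}\le sM_0\le\varepsilon\le e^{-c\sigma^4}$. ∎

### Proof of Corollary 3.13

Represent $S$ as a function of $|X_{n+1}|$, where $X_{n+1}$ is an additional Gaussian factor. Replacing the independent nuisance in the second view by the $\rho$-correlated factor $X'_{n+1}$ can only increase $\mathcal I(f)$. Apply Theorem 3.9 in dimension $n+1$.

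The encoder is even in $X_{n+1}$, so the last column of its least squares matrix is zero. Since $n\ge d$, the matrix $U$ in Lemma 3.4 can also be chosen with last column zero. ∎

### Proof of Theorem 4.1

For any reference matrix $A$,
$$\mathcal V(f)=2\,\mathbb E\langle X,m_Y\rangle-\mathbb E\|m_Y\|^2+\mathbb E\big\|\mathbb E[X\mid Y]-m_Y\big\|^2 .$$
The conditional mean of $X_{1/2}$ differs from $m_Y$ by $(\mathbb E[X\mid Y]-m_Y)/\sqrt2$. Since $\Sigma\preceq\mathrm I$, the last term is at most
$$4D_{1/2}=\mathbb E\|T-AX\|^2-2D_Y-4\Delta(1/2).$$

For the least squares matrix, the first two terms sum to at most $\sum_ia_i/(1+a_i)$. Replace $\iota(a)$ by $a/(1+a)$ in the definition of $\psi$. The analogue of (5) is then
$$\mathcal V(f)\le\mathcal V_{\rm lin}+2sM_0-\sum_i\psi(a_i),\tag{11}$$
and again $\psi(a)\ge cs(\sqrt a-\sqrt s)^2$.

For $A=\sqrt s\,U$, the first two terms sum to $\mathcal V_{\rm lin}-M/(1+s)$, where $M=\mathbb E\|T-AX\|^2$. Hence, with $\gamma=(\mathcal V_{\rm lin}-\mathcal V(f))_+$,
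$$2D_Y+4\Delta(1/2)\le\gamma+sM .$$

These two inequalities give (3) with absolute constants. The proofs of Lemmas 3.6 and 3.8 and of Theorem 3.9 use the objective only through (3). They therefore give $\varepsilon\le C\gamma+e^{-c\sigma^4}$ and the bound on $e_{\rm orth}(f)$. When $\mathcal V(f)\ge\mathcal V_{\rm lin}$, inequality (11) gives $\mathcal V(f)-\mathcal V_{\rm lin}\le2\varepsilon$, which is the remaining claim after decreasing $c$. ∎
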